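# Multifidelity estimates that are genuine distributions: an algorithm below logarithmic dimension and conditional hardness above it

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multifidelity and multilevel estimators of a cumulative distribution function (CDF) reduce variance by subtracting samples, so their output need not be a distribution. We study the cost of requiring a genuine distribution on $\mathbb R^d$ from $m$ high-fidelity runs. For $d=o(\log m)$ and polynomially many low-fidelity runs, the cost is of lower order. We select, in nearly linear time, $m$ inputs whose ordinary high-fidelity empirical CDF is unbiased and has the oracle control variates variance, up to a factor $1+o(1)$ and an additive term $m^{-2+o(1)}$. For $\log m\ll d\le m^{o(1)}$, the polynomial gain from combining fidelities disappears in the worst case, assuming that random subset sum is exponentially hard. Suppose the surrogate misclassifies each orthant with probability at most $m^{-a}$, where $0<a<1$. The minimax uniform error is then $m^{-(1+a)/2+o(1)}$, and a signed estimator attains it in polynomial time. Every polynomial-time estimator that returns a sampler or an exact CDF has worst-case error at least $m^{-\max\{a,1/2\}-o(1)}$, a rate that one fidelity alone already achieves. The same threshold separates the multilevel Monte Carlo cost exponent from the single-level one. For estimators that reweight simulated outputs, the lower bound is unconditional.

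## 1. Introduction

An estimate of the law of a quantity of interest (QoI) is often sampled, passed to another simulation, or conditioned on an event. These uses require a probability measure. The empirical distribution of Monte Carlo (MC) runs is one, but it is expensive. Multilevel [13] and multifidelity [22] methods save work by adding and subtracting runs of different accuracy, and the subtraction destroys positivity.

Most work on distribution estimation in this setting concerns scalar QoIs. Giles, Nagapetyan and Ritter [14] treat model hierarchies, and Xu and Narayan [26] treat unordered models under regression assumptions. For scalar QoIs positivity is easy to restore, by rearrangement [8] or by resampling from an estimated quantile function [15]. Han, Kramer, Lee, Narayan and Xu [16] extended multifidelity CDF estimation to vector-valued QoIs. Their cvMDL algorithm builds an emulator $H$ of the high-fidelity output $Y$ and uses $\mathbf 1_{\{H\le x\}}$ as a control variate for $\mathbf 1_{\{Y\le x\}}$. It then sorts the estimated values along each coordinate.

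Sorting makes the estimate monotone. For $d\ge2$, however, a CDF must also give nonnegative mass to every box. Both sorted arrays in the $3\times3$ example of [16, Section 5.2] give some rectangle the mass $-0.1$. One can project onto the set of CDFs instead, but the direct linear program has $m^{O(d)}$ variables. This leaves open whether multifidelity accuracy, positivity and efficient computation can be had together. We show that the answer depends on how $d$ compares with $\log m$.

The rest of this section describes the contributions, the notation, the computational model and the algorithm. Section 2 reviews signed estimators. Section 3 analyzes the algorithm, Section 4 gives the lower bounds, and Section 5 combines them into the main theorem. The longer proofs are in Appendix A.

### 1.1. Contributions

We call an estimator *proper* if it returns a probability measure.

- **Selection replaces subtraction in low dimension** (Theorem 3.3). We use low-fidelity outputs to choose where to run the high-fidelity model, and we return the equal-weight empirical CDF. The variance bound is nonasymptotic and assumes nothing about the joint law of the models. Its remainder is $m^{-2+o(1)}$ when $d=o(\log m)$ and the number of low-fidelity runs is polynomial in $m$.

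- **Efficient proper estimators lose the gain in high dimension** (Theorem 4.2). If random subset sum is exponentially hard and $d\gg\log m$, then in the worst case they do no better than the better single fidelity, up to a factor $m^{o(1)}$. This holds even with a free surrogate and adaptively chosen inputs. One-way functions suffice for samplers in dimension $m^{\Omega(1)}$, and no hardness assumption is needed for reweighting estimators.

- **The resulting exponents match** (Theorem 5.1 and Corollary 5.2). Consider multilevel hierarchies with weak rate $\alpha$, indicator rate $\beta\le\alpha$ and cost rate $\gamma$, in dimension $d=\varepsilon^{-o(1)}$. Efficient proper estimation to uniform accuracy $\varepsilon$ has the multilevel cost exponent $2+(\gamma-\beta)_+/\alpha$ when $d\ll\log(1/\varepsilon)$. Under the subset-sum assumption, its worst-case exponent is the single-level value $2+\gamma/\alpha$ when $d\gg\log(1/\varepsilon)$.

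The algorithm is built from known tools: range trees [4], the self-balancing walk of Alweiss, Liu and Sawhney [1], and repeated halving as in kernel thinning [10]. The closest results are those of Bansal and Jiang [3], who combine MC and quasi-MC error bounds up to factors $(\log m)^{O(d)}$. Ridge-type bounds like Lemma 3.2 were proved for the Gram–Schmidt walk in [17], and for the online walk, with a logarithmic loss, in [2]. We need the leading constant $1+o(1)$ and explicit dependence on $d$.

The lower bound is the main new result. Digital signatures have been used to obstruct data generation in statistical-query sampling [5], differential privacy [11, 25] and learning to sample Ising models [23]. Our use of locally checkable certificates follows Ullman and Vadhan [25]. Worst-case hardness of matching prescribed correlations appears in [9]. Our setting has two further difficulties. The estimator may reuse and reweight genuine samples, and it has unlimited access to a surrogate that is accurate on every orthant. Lemma 4.3 handles both.

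### 1.2. Notation

Write $\{1:n\}=\{1,\dots,n\}$. Inequalities between vectors are componentwise. The CDF of a random vector $Y$ or a measure $\nu$ is $F_Y$ or $F_\nu$, and $\nu f=\int f\,d\nu$. For a probability measure $\omega$ on $\mathbb R^d$, let $\|\cdot\|_\omega$ be the $L^2(\omega)$ norm, so that $\|\cdot\|_\omega\le\|\cdot\|_\infty$. The *disagreement* of two random vectors is
$$\operatorname{dis}(Y,H)=\sup_{x\in\mathbb R^d}\mathbb P\big(\mathbf 1_{\{Y\le x\}}\ne\mathbf 1_{\{H\le x\}}\big).$$
A random variable $W$ has *variance proxy* $\sigma^2$ if $\mathbb Ee^{tW}\le e^{t^2\sigma^2/2}$ for all real $t$. The letter $C$ denotes constants, which are absolute unless stated otherwise.

### 1.3. Model assumptions

The high-fidelity output $Y$ and its surrogates are $\mathbb R^d$-valued functions of a common random input $\xi$. A surrogate may be a low-fidelity model, or an emulator as in [16] fitted on independent pilot data. Our upper bounds use only independent draws of $\xi$ and the resulting model outputs. Our lower bounds let the estimator know the law of $\xi$, choose inputs adaptively, and evaluate the surrogate for free.

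A proper estimator represents its output $\nu$ by a program that makes no further model calls. The program either samples from $\nu$ (a *sampler*) or computes $F_\nu$ exactly at rational points (an *evaluator*). A list of weighted atoms is a special case.

An estimator has *time* $T$ if its length, its running time, and the running time of the returned program on arguments with $O(\log m)$ bits per coordinate are at most $T$. Time spent inside the models is not counted. Upper bounds count arithmetic operations, comparisons and random draws. Lower bounds count bit operations, and their instances have integer outputs.

A *reweighting estimator* returns a probability measure supported on values of the surrogate and on the high-fidelity outputs it has computed. Its time is unrestricted.

### 1.4. Summary of the algorithm

Draw a large pool of inputs and evaluate the cheapest surrogate on it. Pair the inputs at random and keep one from each pair. The choices are slightly biased, so that every orthant retains nearly half of its surrogate outputs. Repeat, moving to more expensive surrogates as the pool shrinks. When $m$ inputs remain, run the high-fidelity model on them and return the empirical CDF.

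## 2. Background: signed control variates

Given $m$ joint samples $(Y_j,H_j)$ and $N$ further samples $H'_j$, the basic control variates estimator is
$$\widetilde F(x)=\frac1m\sum_{j=1}^m\big(\mathbf 1_{\{Y_j\le x\}}-\mathbf 1_{\{H_j\le x\}}\big)+\frac1N\sum_{j=1}^N\mathbf 1_{\{H'_j\le x\}}.\tag{2.1}$$
Put $\sigma^2(x)=F_Y(x)(1-F_Y(x))$. Let $\rho(x)$ be the correlation of the two indicators, taken to be zero if either is constant. With the oracle coefficient in front of the surrogate terms, the variance is [16, Section 3.1]
$$\frac{(1-\rho^2(x))\sigma^2(x)}m+\frac{\rho^2(x)\sigma^2(x)}N.\tag{2.2}$$
That coefficient is $\mathbb P(Y\le x\mid H\le x)-\mathbb P(Y\le x\mid H\not\le x)$, or zero in the degenerate case. It therefore lies in $[-1,1]$, as noted in [16].

For uniform bounds, let $g_x$ be a fixed Boolean function of $\mathbf 1_{\{Y\le x\}}$ and $\mathbf 1_{\{H\le x\}}$. On $K$ inputs, the class $\{g_x\}$ has at most $(2K+1)^d$ restrictions. Let $\mu$ be the empirical measure of $K$ independent inputs. The relative Vapnik–Chervonenkis inequality [6, Theorem 5.1] gives, with probability at least $1-1/K$,
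$$\sup_x\big|\sqrt{\mu g_x}-\sqrt{\mathbb Eg_x}\big|\le C\sqrt{d\log(2K)/K}.\tag{2.3}$$

**Lemma 2.1.** *Let $m\ge2$ and $1/m\le\eta\le1$, and consider the pairs with $\operatorname{dis}(Y,H)\le\eta$.*

1. *With $N=m^2$, $\ \mathbb E\|\widetilde F-F_Y\|_\infty\le Cd\log m\,\sqrt{\eta/m}$.*
2. *A proper estimator of time $m^{O(d)}$ has at most twice the error of $\widetilde F$.*
3. *Every estimator with $m$ high-fidelity runs has worst-case expected uniform error at least $C^{-1}\sqrt{\eta/m}$.*

*Proof.* For (1), apply (2.3) to the events $\{Y\le x,H\not\le x\}$, $\{H\le x,Y\not\le x\}$ and $\{H\le x\}$.

For (2), form the grid generated by the coordinates of the sample points, with one larger value added on each axis. Round $Y$ up to this grid, sending values above the sample range to the added value. The resulting CDF is within $\|\widetilde F-F_Y\|_\infty$ of $\widetilde F$. A linear program finds the grid-supported distribution nearest to $\widetilde F$, and the triangle inequality gives the claim.

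For (3), let $\xi$ be uniform on $\{1:M\}$, $H=0$ and $Y=(B_\xi,0,\dots,0)$. Here the $B_i$ are independent Bernoulli($p$) variables, with $p=\eta/4$ or $p=\eta/4+\frac18\sqrt{\eta/m}$. An estimator sees at most $m$ of them, so the two laws of its data have relative entropy at most $1/12$. As $M\to\infty$, the quantity $\operatorname{dis}(Y,H)=1-F_Y(0)$ tends to $p$ in probability. Le Cam's two-point argument completes the proof. ∎

Thus positivity costs at most a factor of two statistically. Any larger cost is computational.

## 3. Variance reduction by selection

Fix a pool size $N\ge2$ and set
$$\Lambda=\binom{\lfloor\log_2N\rfloor+d}{d},\qquad \ell=\lceil8\log(2N)\rceil.$$
Since $\binom{L+d}{d}\le(e(L+d)/d)^d$, for each $\tau>0$ there is $c>0$ such that
$$d\le c\log N\quad\Longrightarrow\quad\Lambda\le N^\tau.\tag{3.1}$$

### 3.1. Features for orthants

**Lemma 3.1.** *For any list of $K\le N$ points in $\mathbb R^d$, one can compute, in $O(K\Lambda(d+\log N))$ operations, a $0/1$ vector $\phi(y)$ with at most $\Lambda$ ones for each entry $y$, such that the following holds. For every $x$ there is a $0/1$ vector $\theta_x$ with at most $\Lambda$ ones satisfying $\langle\theta_x,\phi(y)\rangle=\mathbf 1_{\{y\le x\}}$ for all entries $y$.*

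*Proof.* For a sublist $P$, define an indexed family $\mathcal R(P,j)$ of sublists recursively. It is empty if $P$ is empty, and it is $\{P\}$ if $P$ is nonempty and $j=d+1$. Otherwise let $t$ be a median of the $j$th coordinates. Let $P_<$, $P_>$, $P_\le$ consist of the entries whose $j$th coordinate is $<t$, $>t$, $\le t$, so that $|P_<|,|P_>|\le|P|/2$. Set
$$\mathcal R(P,j)=\mathcal R(P_<,j)\sqcup\mathcal R(P_>,j)\sqcup\mathcal R(P_\le,j+1).$$

Consider the set $\{y\in P:y_i\le x_i\text{ for all }i\ge j\}$. If $x_j<t$, it is the corresponding set for $(P_<,j)$. Otherwise it is the disjoint union of the corresponding sets for $(P_>,j)$ and $(P_\le,j+1)$. By induction it is a disjoint union of members of $\mathcal R(P,j)$.

Put $L=\lfloor\log_2|P|\rfloor$ and $k=d+1-j$. The number of members in this union, and the number of members containing a given entry, both obey $T(L,k)\le T(L-1,k)+T(L,k-1)$, with $T(L,0)=1$ and $T(-1,k)=0$. Hence both are at most $\binom{L+k}k$.

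Let $\phi$ record membership in the family of the whole list with $j=1$, and let $\theta_x$ record the union. The recursion has depth $O(d+\log N)$, and each entry occurs in at most $\Lambda$ calls at each depth. This gives the operation count. ∎

### 3.2. Balanced signs

Let $u_1,\dots,u_k$ be vectors with $\|u_j\|_2^2\le R$, and let $U$ be the matrix with these rows. Generate signs $s_j\in\{\pm1\}$ in order, where the conditional mean of $s_j$ is
$$p_j=-\frac1{\ell R}\Big\langle u_j,\sum_{i<j}s_iu_i\Big\rangle\tag{3.2}$$
clipped to $[-1,1]$.

**Lemma 3.2.** *We have $\mathbb Es=0$. Moreover, $s$ can be coupled with a vector $\tilde s$ such that $\mathbb P(s\ne\tilde s)\le2ke^{-\ell/2}$ and, for all fixed vectors $r$ and $\theta$, the variable $\langle r,\tilde s\rangle$ has variance proxy*
$$\frac{\|r-U\theta\|_2^2}{1-1/\ell}+\ell R\|\theta\|_2^2.\tag{3.3}$$

*Proof.* The vectors $s$ and $-s$ have the same law, so $\mathbb Es=0$. Following [10], define $\tilde s$ and $\tilde p$ by the same recursion, except that $\tilde s_j=\tilde p_j$ when $|\tilde p_j|>1$. Couple the two processes to agree until this first happens.

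Let $A$ be the identity plus the strictly lower triangular part of $UU^\top/(\ell R)$. The entries $(A\tilde s)_j=\tilde s_j-\tilde p_j$ are martingale differences, each conditionally confined to an interval of length 2. By Hoeffding's lemma, $\langle r,\tilde s\rangle=\langle A^{-\top}r,A\tilde s\rangle$ has variance proxy $r^\top(A^\top A)^{-1}r$. Since $(A-I)^\top(A-I)\succeq0$,
$$A^\top A\succeq A+A^\top-I\succeq(1-1/\ell)I+UU^\top/(\ell R).$$
The proxy is therefore at most
$$\sup_y\Big\{2\langle r-U\theta,y\rangle-(1-1/\ell)\|y\|_2^2+2\langle\theta,U^\top y\rangle-\frac{\|U^\top y\|_2^2}{\ell R}\Big\},$$
which is bounded by (3.3).

Apply this to the first $j-1$ vectors, with $\theta=u_j$ and $r=U\theta$. It shows that $\tilde p_j$ has variance proxy $1/\ell$, so $\mathbb P(|\tilde p_j|>1)\le2e^{-\ell/2}$. A union bound finishes the proof. ∎

### 3.3. The algorithm and its accuracy

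**Algorithm 1.** The input consists of surrogates $H_1,\dots,H_n$ and sizes $N=N_0\ge N_1\ge\dots\ge N_n=m\ge2$ whose ratios are powers of two.

1. Draw a list of $N$ independent inputs.
2. For $i=1,\dots,n$, evaluate $H_i$ on the current list. While its length $K$ exceeds $N_i$:
   - Compute the features of Lemma 3.1 for the values of $H_i$.
   - Split the list uniformly at random into pairs $(\xi_j,\xi'_j)$, and put $u_j=\phi(H_i(\xi_j))-\phi(H_i(\xi'_j))$.
   - Draw signs by (3.2) with $R=2\Lambda$. Keep $\xi_j$ if $s_j=1$, and keep $\xi'_j$ otherwise.
3. Evaluate $Y$ on the $m$ remaining inputs and return their empirical CDF $\widehat F$.

Let $\rho_i(x)$ be the correlation of $\mathbf 1_{\{Y\le x\}}$ and $\mathbf 1_{\{H_i\le x\}}$. Put $\eta_i=\operatorname{dis}(Y,H_i)$ and $\kappa=(1-1/\ell)^{-1}(1-1/(2m))^{-1}$, so that $\kappa\to1$ as $m\to\infty$.

**Theorem 3.3.** *Algorithm 1 uses $O(N\Lambda(d+\log N))$ operations besides the model calls. For every joint law of the models and every $x$, we have $\mathbb E\widehat F(x)=F_Y(x)$ and*
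$$\operatorname{Var}\widehat F(x)\le\frac{\sigma^2(x)}{N}+\kappa\,\sigma^2(x)\sum_{i=1}^n(1-\rho_i^2(x))\Big(\frac1{N_i}-\frac1{N_{i-1}}\Big)+\frac{\ell\Lambda^2}{m^2}.\tag{3.4}$$
*Moreover,*
$$\mathbb E\|\widehat F-F_Y\|_\infty\le C\sqrt{d\log N}\,\Big(\frac1{\sqrt N}+\sum_{i=1}^n\sqrt{\frac{\eta_i}{N_i}}+\frac{\Lambda\sqrt{\log N}}m\Big).\tag{3.5}$$

The proof is in Appendix A.1. For $n=1$, the first two terms of (3.4) sum to at most $\kappa$ times the oracle variance (2.2). One sample achieves this at all thresholds $x$, and no control variate coefficient is estimated. Integrating (3.4) gives the same comparison for the mean squared $L^2(\omega)$ loss.

## 4. Limits of proper estimation

### 4.1. The lower bound

The sharp dependence on dimension uses the following assumption. It is an exponential form of the hardness assumption studied by Impagliazzo and Naor [19].

**Assumption 4.1.** There is $c_0\in(0,1/2]$ such that the following holds for all large $\lambda$. Given independent uniform $a_1,\dots,a_{2\lambda},t\in\mathbb Z/2^\lambda\mathbb Z$, no randomized circuit of size $2^{c_0\lambda}$ finds $x\in\{0,1\}^{2\lambda}$ with $\sum_ja_jx_j=t$ with probability greater than $2^{-c_0\lambda}$.

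Likewise, one-way functions below are understood to be secure against polynomial-size circuits.

**Theorem 4.2.** *Fix $\tau\in(0,1)$ and $A\ge1$. Consider estimators with at most $m$ high-fidelity runs, in one of the following cases.*

- *(a) Reweighting estimators, with $d\ge C(\tau)\log m$.*
- *(b) Proper estimators of time $m^A$, with $d\ge C(\tau,A,c_0)\log m$, under Assumption 4.1.*
- *(c) Estimators of time $m^A$ that return a sampler, with $d\ge m^\tau$, assuming that one-way functions exist.*

*For all large $m$, all such $d\le m$ and all $\eta\in[1/m,1]$, there is a finitely supported probability measure $\omega$ with the following property. For every estimator there is a pair $(Y,H)$ with $\operatorname{dis}(Y,H)\le\eta$ on which, with probability at least $1-1/m$, the output $\nu$ satisfies*
$$\|F_\nu-F_Y\|_\infty\ \ge\ \|F_\nu-F_Y\|_\omega\ >\ m^{-\tau}\min\{\eta,m^{-1/2}\}.\tag{4.1}$$

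The proof is in Appendix A.3. The two terms in the minimum correspond to ignoring the high-fidelity model and ignoring the surrogate.

### 4.2. The ideas behind Theorem 4.2

We hide a certificate in the trailing digits of $Y$, and we obtain $H$ by deleting those digits. A distribution that is much more accurate than $H$ must put most of its mass on valid certificates. A distribution with error well below $m^{-1/2}$ must use more than $m$ of them. An estimator that beats both errors must therefore produce certificates it has not seen.

A *certificate* is a vector $w\in\{0,\dots,2^b-1\}^D$, whose entries we call words. A *certificate system* is a list of $G$ checks, each a condition on at most five words. A certificate is *valid* if it passes every check. The checks force the first $h$ words to be bits, and these bits form the *index* $z(w)\in\{0,1\}^h$. For each $z$ we fix a valid certificate $w(z)$ with index $z$. The *layout* consists of $h$, $b$, $D$ and the positions read by each check.

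Suppose $h=kq$, and split $z$ into $k$ digits in $\{0,1\}^q$. For $p\in\{1:k\}$ and $v\in\{0,1\}^q$, let $e_{p,v}(z)$ be the indicator that the $p$th digit equals $v$. Let the input $\xi=(z,J)$ be uniform on $\{0,1\}^h\times\{0,\dots,Q-1\}$. With $\mathbf 1$ the all-ones vector in $\mathbb R^D$, set
$$Y=\big(e(z),\,J,\,2^bJ\mathbf 1+w(z)\big),\qquad H=\big(e(z),\,J,\,2^bJ\mathbf 1\big),\tag{4.2}$$
padded with zeros to any dimension $d\ge k2^q+1+D$. Call the $D$ coordinates in the third group *fine*.

We have $H\le Y$. If $H\le x$ but $Y\not\le x$, then the smallest fine coordinate of $x$ lies in $[2^bJ,2^b(J+1))$. This determines $J$, so
$$\operatorname{dis}(Y,H)\le1/Q.$$

Both outputs lie in the grid
$$\Gamma=\{0,1\}^{k2^q}\times\{0,\dots,Q-1\}\times\{0,\dots,2^bQ-1\}^D,$$
again padded with zeros. Call $(e,j,y)\in\Gamma$ *valid* if $w=y-2^bj\mathbf 1$ is a valid certificate and $e=e(z(w))$. Its index is then $z(w)$.

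For a probability measure $\nu$ on $\mathbb R^d$, apply $y\mapsto\max\{\lceil y\rceil,0\}$ to each coordinate and let $\bar\nu$ be the restriction of the image measure to $\Gamma$. Then $F_{\bar\nu}=F_\nu$ on $\Gamma$.

**Lemma 4.3.** *There is a probability measure $\omega$ on $\Gamma$, depending only on the layout, $q$, $Q$ and $d$, with the following property. For every probability measure $\nu$ and every set $Z$ of at most $m$ indices, where $m\le2^h/16$,*
$$\bar\nu(\text{valid points with index outside }Z)\ \ge\ \frac34-\Big(C_q\,Q(D+G)2^{5b}+2^{k+1}\sqrt m\Big)\|F_\nu-F_Y\|_\omega,$$
*where $C_q$ depends only on $q$.*

The proof is in Appendix A.2. Both of its steps use the nonnegativity of $\nu$, which is why signed estimators escape the bound.

The instances in case (c) can be generated efficiently. For such instances a cryptographic assumption is necessary.

**Proposition 4.4.** *Suppose a randomized algorithm generates, in time polynomial in $m$, circuits $(Y,H)$ that map uniform bits to integer vectors. Suppose that (2.1) with $N=m^2$ satisfies $\mathbb P(\|\widetilde F-F_Y\|_\infty>\varepsilon_m)\le1/10$. If one-way functions do not exist, then some polynomial-size estimator using the same data returns a sampler with $\mathbb P(\|F_\nu-F_Y\|_\infty\le2\varepsilon_m)\ge2/3$ for infinitely many $m$. Both probabilities include the choice of the circuits.*

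*Proof.* The map from all random bits to the observed data is computable in polynomial time. Impagliazzo and Luby [18] proved that, if one-way functions do not exist, every such map can be inverted in distribution. That is, for infinitely many sizes, an efficient procedure produces bits whose joint law with the data is within total variation $1/10$ of the true joint law.

Let $Y'$ be the high-fidelity circuit generated by these bits, and return it as the sampler. Then $\|\widetilde F-F_{Y'}\|_\infty\le\varepsilon_m$ with probability at least $8/10$. The triangle inequality gives the claim. ∎

## 5. The dimension threshold

**Theorem 5.1 (Dimension threshold).** *Fix $a\in(0,1)$ and let $d=m^{o(1)}$. Define the risk of an estimator with $m$ high-fidelity runs as the supremum of its expected uniform error over all pairs with $\operatorname{dis}(Y,H)\le m^{-a}$.*

1. *The minimax risk is $m^{-(1+a)/2+o(1)}$. This rate is attained by a signed estimator of polynomial time, and by a proper estimator of time $m^{O(d)}$.*
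2. *There is $c(a)>0$ such that, for $d\le c(a)\log m$, an unbiased proper estimator of polynomial time attains this rate.*
3. *Suppose $d/\log m\to\infty$. Under Assumption 4.1, the best rate for proper estimators of polynomial time is $m^{-\max\{a,1/2\}+o(1)}$. The same is true for reweighting estimators without that assumption.*

*Proof.* Part (1) is Lemma 2.1. For (2), use (3.5) with $n=1$ and $m^2\le N<2m^2$. By (3.1), we can choose $c(a)$ so that $\Lambda\le m^{(1-a)/2}$.

The lower bounds in (3) follow from Theorem 4.2, since $\tau$ is arbitrary. For the upper bound, (2.3) shows that the empirical CDF of $m$ high-fidelity runs has risk at most $m^{-1/2+o(1)}$. The empirical CDF of $m^2$ surrogate runs has risk at most $m^{-a}+m^{-1+o(1)}$. Take the better of the two. ∎

For example, with $a=1/2$ the efficient proper rate changes from $m^{-3/4}$ to $m^{-1/2}$ across the threshold. The signed rate stays at $m^{-3/4}$.

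Now fix $\alpha\ge\beta>0$ and $\gamma>0$. Suppose $Y$ is available only through models $X_0,X_1,\dots$, where one run of $X_i$ costs $2^{\gamma i}$ and
$$\|F_{X_i}-F_Y\|_\infty\le2^{-\alpha i},\qquad\operatorname{dis}(X_i,Y)\le2^{-\beta i}.\tag{5.1}$$
We ask for a deterministic budget $B$ that gives expected uniform error at most $\varepsilon$ on every such hierarchy.

**Corollary 5.2.** *Let $d=\varepsilon^{-o(1)}$, and consider estimators of time polynomial in $1/\varepsilon$.*

1. *The budget $B=\varepsilon^{-2-(\gamma-\beta)_+/\alpha-o(1)}$ suffices for a signed estimator. It suffices for a proper estimator if $d=o(\log(1/\varepsilon))$.*
2. *If $d/\log(1/\varepsilon)\to\infty$ and Assumption 4.1 holds, every proper estimator needs $B\ge\varepsilon^{-2-\gamma/\alpha+o(1)}$. Single-level MC attains this exponent.*

The proof is in Appendix A.4.

## 6. Conclusions

Below logarithmic dimension, the control variates variance can be attained by an unbiased, equal-weight sample of high-fidelity runs. Above it, under Assumption 4.1 and in the worst case, estimating orthant probabilities is polynomially cheaper than efficiently producing a distribution that has them. In that regime no efficient replacement for the sorting step of [16] can always return a CDF while preserving the multifidelity rate.

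The hard instances are artificial, and smooth or otherwise structured models may behave better. We have not determined the exact exponent when $d/\log m$ tends to an intermediate constant. Algorithm 1 takes its surrogates and sample sizes as given, and we have not tested it numerically.

## Appendix A. Proofs of the main results

### A.1. Proof of Theorem 3.3

Discard the surrogates with $N_i=N_{i-1}$, so that $n\le\log_2N$. The list lengths over all rounds sum to at most $2N$, which gives the operation count. By Lemma 3.2, the probabilities of $s\ne\tilde s$ sum over all rounds to at most $2Ne^{-\ell/2}\le(2N)^{-3}$.

Let $\mu_t$ be the empirical measure of the inputs after $t$ halvings. In a round that starts with $K$ inputs, every bounded $f$ satisfies
$$(\mu_t-\mu_{t-1})f=\langle r,s\rangle/K,\qquad r_j=f(\xi_j)-f(\xi'_j).\tag{A.1}$$
Given the past and the pairing, $\mathbb Es=0$. Hence $\mu_tf$ is a martingale with mean $\mathbb Ef(\xi)$. This proves unbiasedness.

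*Variance.* Let $f=\mathbf 1_{\{Y\le x\}}$, and consider a round that uses $H_i$. Let $g=f-c_1\mathbf 1_{\{H_i\le x\}}-c_2$ be the population least-squares residual. Then $|c_1|\le1$ and $\mathbb Eg^2=V_i:=(1-\rho_i^2(x))\sigma^2(x)$.

Take $\theta=c_1\theta_x$, so that $\|\theta\|_2^2\le\Lambda$. The entries of $r-U\theta$ are $g(\xi_j)-g(\xi'_j)$. If $g_1,\dots,g_K$ are the values of $g$ on the list, averaging over the pairing gives
$$\mathbb E\big[\|r-U\theta\|_2^2\mid\text{past}\big]=\frac1{2(K-1)}\sum_{j,j'}(g_j-g_{j'})^2\le\frac{K^2}{K-1}\,\mu_{t-1}g^2.$$
The martingale property gives $\mathbb E\mu_{t-1}g^2=V_i$. Since $|\langle r,s\rangle|\le K/2$, Lemma 3.2 yields
$$\mathbb E\big((\mu_t-\mu_{t-1})f\big)^2\le\frac{\kappa V_i}K+\frac{2\ell\Lambda^2}{K^2}+\frac14\mathbb P(s\ne\tilde s).$$

Over the rounds that use $H_i$, the sum of $1/K$ is $1/N_i-1/N_{i-1}$. Over all rounds, the sum of $1/K^2$ is at most $1/(3m^2)$. Martingale increments are orthogonal and $\operatorname{Var}\mu_0f=\sigma^2(x)/N$, so (3.4) follows.

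*Uniform error.* Let $f_x=\mathbf 1_{\{Y\le x\}}$ and $D_{i,x}=|f_x-\mathbf 1_{\{H_i\le x\}}|$. Put $u=Cd\log N$ with $C$ large. By (2.3), outside an event of probability $(n+1)/N$,
$$\sup_x|\mu_0f_x-F_Y(x)|\le\sqrt{u/N},\qquad\sup_x\sqrt{\mu_0D_{i,x}}\le\sqrt{\eta_i}+\sqrt{u/N}\quad\text{for all }i.$$

In each round we apply Lemma 3.2 to every $D_{i,x}$ with $\theta=0$, and to every $f_x$ with $\theta=\theta_x$. Given the past and the pairing, this involves at most $(n+1)(2N+1)^d$ distinct pairs $(r,U\theta)$. By a union bound, outside a further event of probability $1/N$, in every round $s=\tilde s$ and each $|\langle r,s\rangle|$ is at most $\sqrt{2u}$ times the square root of the proxy bound used below.

For $D=D_{i,x}$ we have $\|r\|_2^2\le K\mu_{t-1}D$, so the proxy is at most $2K\mu_{t-1}D$. Thus
$$\mu_tD\le\mu_{t-1}D+2\sqrt{u\,\mu_{t-1}D/K},\qquad\text{and hence}\qquad\sqrt{\mu_tD}\le\sqrt{\mu_{t-1}D}+\sqrt{u/K}.$$
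Summing the geometric series, $\sqrt{\mu_{t-1}D_{i,x}}\le\sqrt{\eta_i}+C\sqrt{u/K}$ at the start of every round.

For $f_x$, in a round that uses $H_i$, we have $\|r-U\theta_x\|_2^2\le2K\mu_{t-1}D_{i,x}$. The proxy is therefore at most $4K\mu_{t-1}D_{i,x}+2\ell\Lambda^2$, and
$$\sup_x|(\mu_t-\mu_{t-1})f_x|\le C\sqrt u\,\Big(\sqrt{\frac{\eta_i}K}+\frac{\sqrt u+\Lambda\sqrt\ell}K\Big).$$
Since $\Lambda\ge d$, we have $\sqrt u\le C\Lambda\sqrt\ell$. Summing over the rounds proves (3.5), because the exceptional events contribute at most $(n+2)/N\le C/\sqrt N$. ∎

### A.2. Proof of Lemma 4.3

Write $\Delta=F_\nu-F_Y$.

*Step 1: most of the mass is valid.* Every invalid point of $\Gamma$ lies in a box that fixes the value $j$ of the coordinate $J$ and imposes one of the following conditions:

- one fine coordinate is below $2^bj$, or is at least $2^b(j+1)$;
- the words read by one check take prescribed values that violate it;
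- the $q$ bits of the $p$th digit, and one coordinate $e_{p,v}$, take prescribed inconsistent values.

Each such box has probability zero under the law of $Y$, and it restricts at most $q+6$ coordinates of $\Gamma$. By inclusion–exclusion, its $\bar\nu$-mass is a signed sum of at most $2^{q+6}$ values of $\Delta$ on $\Gamma$.

Let $\mathcal T$ be the list, with repetitions, of the evaluation points for all boxes of these shapes, whether or not the prescribed values violate the check. Add the top corner of $\Gamma$, at which $|\Delta|=1-\bar\nu(\Gamma)$. The list depends on the checks only through the layout, and
$$|\mathcal T|\le1+2^{q+6}Q\big(2D+G2^{5b}+k2^{2q+1}\big).$$
Let $\omega_1$ be uniform on $\mathcal T$. A union bound gives
$$1-\bar\nu(\text{valid points})\le\sum_{x\in\mathcal T}|\Delta(x)|\le|\mathcal T|\,\|\Delta\|_{\omega_1}.\tag{A.2}$$

*Step 2: the valid mass is spread over many indices.* Take $\chi\in(\mathbb F_2^q)^k$ and $\sigma\in\mathbb F_2^k$. Let $x^{\chi,\sigma}\in\Gamma$ have $(p,v)$ coordinate $\mathbf 1_{\{\chi_p\cdot v=\sigma_p\}}$, and let all its other coordinates be maximal. For $y\in\Gamma$ put $S_p(y)=\{v:e_{p,v}=1\}$, and define
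$$g_\chi(y)=\sum_\sigma(-1)^{\sigma_1+\dots+\sigma_k}\mathbf 1_{\{y\le x^{\chi,\sigma}\}}=\prod_{p=1}^kg_{\chi_p}(S_p(y)),$$
where
$$g_{\chi_p}(S)=\mathbf 1_{\{\chi_p\cdot v=0\text{ for all }v\in S\}}-\mathbf 1_{\{\chi_p\cdot v=1\text{ for all }v\in S\}}.$$

We claim that, for uniform $\chi$, the kernel $\mathcal K(y,y')=\mathbb E_\chi g_\chi(y)g_\chi(y')$ is nonnegative on all of $\Gamma\times\Gamma$. It factors over $p$, and a factor vanishes if $S_p(y)$ or $S_p(y')$ is empty. Otherwise pick $v\in S_p(y)$ and $v'\in S_p(y')$. Let $V$ be the subspace of those $\chi_p$ whose linear form is constant on each of the two sets. The factor equals
$$2^{-q}\sum_{\chi_p\in V}(-1)^{\chi_p\cdot(v+v')}\in\{0,\,2^{-q}|V|\},$$
which proves the claim.

If $y$ and $y'$ are valid with the same index, then $\mathcal K(y,y')=1$. Let $\pi(z)$ be the $\bar\nu$-mass of the valid points with index $z$. Then
$$\sum_z\pi(z)^2\le\iint\mathcal K\,d\bar\nu\,d\bar\nu=\mathbb E_\chi(\bar\nu g_\chi)^2.$$
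The index of $Y$ is uniform, so $\mathbb Eg_\chi(Y)=\mathbf 1_{\{\chi=0\}}$. Also $|\bar\nu g_\chi-\mathbb Eg_\chi(Y)|\le\sum_\sigma|\Delta(x^{\chi,\sigma})|$. Let $\omega_2$ be the law of $x^{\chi,\sigma}$ for uniform $(\chi,\sigma)$. The Cauchy–Schwarz and Minkowski inequalities give
$$\sum_{z\in Z}\pi(z)\le\sqrt m\,\big(2^{-h/2}+2^k\|\Delta\|_{\omega_2}\big)\le\frac14+2^k\sqrt m\,\|\Delta\|_{\omega_2}.\tag{A.3}$$

Set $\omega=(\omega_1+\omega_2)/2$, so that $\|\Delta\|_{\omega_i}\le\sqrt2\|\Delta\|_\omega$. Combining (A.2) and (A.3), and using $k\le D$, proves the lemma. ∎

### A.3. Proof of Theorem 4.2

Set $q=\lceil4/\tau\rceil$, $k=\lceil\log_2(16m)/q\rceil$ and $h=kq$. Let $Q$ be the least power of two with $Q\ge1/\eta$. Then
$$16m\le2^h=O(m),\qquad2^k=O(m^{\tau/4}),\qquad\operatorname{dis}(Y,H)\le\eta.$$
Implied constants may depend on $\tau$, $A$ and the hardness assumption.

Each certificate system below satisfies $(D+G)2^{5b}=O(m^{\tau/2})$. The surrogate in (4.2) does not depend on the certificates, and a high-fidelity run can be answered from one certificate $w(z)$. Let $Z$ be the set of indices that the estimator queries, and call all other indices *fresh*. For large $m$, Lemma 4.3 gives
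$$\text{(4.1) fails}\quad\Longrightarrow\quad\bar\nu(\text{valid points with fresh index})\ge\tfrac12.\tag{A.4}$$

In cases (b) and (c) the system is random with a fixed layout. There it suffices to show that (4.1) fails with probability at most $1/m$ on average over the system.

**Case (a).** Take $b=1$ and $D=h+1$, with one check requiring the last word to be 1. No value of $H$ is valid, and every computed value of $Y$ has its index in $Z$. A reweighting estimator thus gives zero mass to the valid points with fresh index. By (A.4), inequality (4.1) always holds.

**Case (c).** One-way functions yield a stateless signature scheme, with deterministic verification, that is existentially unforgeable under adaptive chosen-message attack [24, 12]. This means that a polynomial-size adversary with a signing oracle has negligible probability of signing a message it has not queried.

Take security parameter $\lceil m^\delta\rceil$. Choose $\delta>0$ so small that the verification circuit for $h$-bit messages has at most $m^{\tau/2}$ wires and gates of fan-in two. Let $b=1$. The certificate $w(z)$ lists $z$, an independently generated signature of $z$, and all remaining wire values. The checks verify each gate, each public-key bit, and the accepting output. The required dimension is at most $m^\tau$ for large $m$.

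An adversary can run the estimator, requesting each signature when it is first needed. It then draws one point from the returned sampler and rounds it. Suppose (4.1) fails with probability greater than $1/m$ for infinitely many $m$. By (A.4), the adversary forges a signature with probability at least $1/(2m)$ for those $m$. Its size is polynomial in the security parameter, which contradicts unforgeability.

**Case (b).** Let $b=\lceil(\tau/20)\log_2m\rceil$ and $\lambda=sb$, where the constant integer $s$ is chosen at the end.

*Step 1: the certificates.* We use a Merkle tree [21] with subset-sum hashes. For $r=0,\dots,h$, draw independent uniform keys $a^r\in(\mathbb Z/2^\lambda\mathbb Z)^{2\lambda}$ and define
$$\psi_r:\{0,1\}^{2\lambda}\to\{0,1\}^\lambda,\qquad\psi_r(x)=\sum_ja^r_jx_j\bmod2^\lambda.$$
The leaves of the tree are the indices $z$. The ancestor of $z$ at height $r$ is $u_r(z)=(z_{r+1},\dots,z_h)$. A node $u$ at height $r$ carries a string $x_u\in\{0,1\}^{2\lambda}$ and a label $t_u=\psi_r(x_u)$. The leaf strings are independent and uniform. The string of an internal node $u$ is $(t_{(0,u)},t_{(1,u)})$.

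A certificate contains $z$ and strings $x^0,\dots,x^h$. Validity requires that
$$\psi_r(x^r)=\text{half number }z_{r+1}\text{ of }x^{r+1}\quad(r<h),\qquad\psi_h(x^h)=t_{\rm root}.\tag{A.5}$$
The certificate $w(z)$ uses $x^r=x_{u_r(z)}$.

To express (A.5) by checks, split $x^r$ into $2s$ words $x_1,\dots,x_{2s}$. Then $\psi_r(x^r)=\sum_pT_p(x_p)\bmod 2^\lambda$, where the functions $T_p$ are determined by the key and their values have $s$ words. Include in the certificate the words $\sigma_{p,i}$ of the partial sums and the carries $c_{p,i}$. With $\sigma_{0,i}=c_{p,0}=0$, check that
$$\sigma_{p,i}+2^bc_{p,i}=\sigma_{p-1,i}+T_p(x_p)_i+c_{p,i-1}\qquad(p\le2s,\ i\le s).$$
Each of these checks reads at most five words, and together they force $\sigma_{2s}=\psi_r(x^r)$. Comparing one word of $\sigma_{2s}$ with the appropriate half of $x^{r+1}$ reads four words. Comparing it with the root label reads one. Thus $D+G=O(s^2h)$. Consequently dimension $O(\log m)$ suffices, and $(D+G)2^{5b}=O(m^{\tau/2})$.

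*Step 2: fresh certificates contain breaks.* Call $(r,z,x)$ a *break* if $\psi_r(x)=t_{u_r(z)}$ and one of the following holds:

- $r\ge1$ and $x\ne x_{u_r(z)}$;
- $r=0$ and $z$ is fresh.

Every valid certificate with fresh index contains a break $(r,z,x^r)$. Indeed, $\psi_h(x^h)=t_{\rm root}$. Whenever $x^r=x_{u_r(z)}$ with $r\ge1$, condition (A.5) gives $\psi_{r-1}(x^{r-1})=t_{u_{r-1}(z)}$. Descend from the root until the strings differ or the leaf is reached.

*Step 3: breaks are hard to find.* Consider a procedure that queries $w(\cdot)$ and outputs a triple. Suppose it can be simulated, together with the tree and the modifications below, by a circuit of size $2^{c_0\lambda}$. We claim that
$$\mathbb P(\text{the output is a break})\le2^h(2\lambda+2)2^{-c_0\lambda}.\tag{A.6}$$
Let $(a,t)$ be a challenge from Assumption 4.1.

First fix an internal node $u$, at height $r$, and a position $i\le2\lambda$. We use the argument of [19]. Generate the leaf strings and all keys except $a^r$. These determine $x=x_u$. Put $a^r_j=a_j$ for $j\ne i$, and choose $a^r_i$ so that
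$$\sum_ja^r_jx_j-a^r_i(1-x_i)=t.$$
The coefficient of $a^r_i$ is $\pm1$ and $t$ is uniform. Hence $a^r$ is uniform and independent of the other choices, and the simulation is exact. If the output is a break $x'$ at $u$ with $x'_i=1-x_i$, then $\sum_{j\ne i}a_jx'_j=t$, which solves the challenge. This event therefore has probability at most $2^{-c_0\lambda}$.

Next fix a leaf $z$. For $x\ne x'$, the difference $\psi_0(x)-\psi_0(x')$ is uniform. By the leftover hash lemma [20], the pair $(a^0,t_z)$ is within total variation $2^{-\lambda/2}$ of uniform. Until $z$ is queried, the experiment depends on $x_z$ only through $t_z$. Simulate it with $(a^0,t_z)=(a,t)$, and abort if $z$ is queried. A break at $z$ solves the challenge. In the true experiment it therefore has probability at most $2^{-c_0\lambda}+2^{-\lambda/2}\le2\cdot2^{-c_0\lambda}$.

Summing over nodes and positions proves (A.6).

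*Step 4: extracting a break.* Suppose (4.1) fails with probability greater than $1/m$. Run the estimator and choose $r$ uniformly from $\{0,\dots,h\}$. Draw from the marginal of $\bar\nu$ on the $h+2s+1$ coordinates that hold $J$, $z$ and $x^r$, aborting with the missing probability $1-\bar\nu(\Gamma)$. Subtract $2^bJ$ from the fine coordinates and output $(r,z,x^r)$.

With a sampler, the draw takes one call followed by rounding. With an evaluator, inclusion–exclusion gives the $\bar\nu$-mass of any box in these coordinates from at most $2^{h+2s+1}=O(m)$ values of $F_\nu$ on $\Gamma$. Repeated bisection then produces the draw from $O(\log^2m)$ such masses. Using finitely many random bits adds total variation error at most $m^{-2}$.

In both cases the whole simulation has circuit size at most $m^{C_1A}$ for large $m$, where $C_1$ does not depend on $s$. By (A.4) and Step 2, it outputs a break with probability at least
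$$\frac1m\Big(\frac1{2(h+1)}-\frac1{m^2}\Big)\ge\frac1{m^2}.$$
Now choose $s$ with $c_0s\tau/20\ge C_1A+4$. Then $2^{c_0\lambda}\ge m^{C_1A+4}$, so (A.6) applies and bounds the same probability by $O(m^{-3}\log m)$. This is a contradiction for large $m$. ∎

### A.4. Proof of Corollary 5.2

*Upper bounds.* Let $n$ be the least integer with $2^{-\alpha n}\le\varepsilon/2$. For a parameter $M\in[1,1/\varepsilon]$, let $N_i$ be the least power of two with $N_i\ge M\varepsilon^{-2}2^{-\beta i}$. Since $\beta\le\alpha$, we have $N_n\gtrsim M/\varepsilon$.

Run Algorithm 1 with target $X_n$ and surrogates $H_i=X_{i-1}$. By (5.1), $\eta_i\lesssim2^{-\beta i}$. By (3.5), the expected distance to $F_{X_n}$ is at most a constant times
$$\varepsilon\sqrt{d\log N}\,\Big(\frac{n+1}{\sqrt M}+\frac{\Lambda\sqrt{\log N}}M\Big).$$
If $d=o(\log(1/\varepsilon))$, then $\Lambda=\varepsilon^{-o(1)}$, and some $M=\varepsilon^{-o(1)}$ makes this distance at most $\varepsilon/2$. The cost is
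$$\sum_{i=0}^nN_i2^{\gamma i}=\varepsilon^{-2-(\gamma-\beta)_+/\alpha-o(1)}.$$

For any $d=\varepsilon^{-o(1)}$, use the signed telescoping estimator with $N_i$ samples at level $i$. By (2.3), each level contributes expected error $O(\varepsilon d\log N/\sqrt M)$, so the same budget suffices. Finally, $\varepsilon^{-2-o(1)}$ runs of $X_n$ give the single-level bound.

*Lower bound.* Suppose $B\le\varepsilon^{-2-\gamma/\alpha+\zeta}$ for some $\zeta\in(0,1)$, along a sequence $\varepsilon\to0$. Choose $\delta\in(0,1)$ with $\delta\gamma/\alpha\le\zeta/2$, and set
$$\eta=\varepsilon^{1-\delta},\qquad m=\lceil\varepsilon^{-2+\zeta/2}\rceil.$$
Then $\eta\ge1/m$, and $d/\log m\to\infty$.

Given a pair with $\operatorname{dis}(Y,H)\le\eta$, put $X_i=H$ when $2^{-\alpha i}\ge\eta$, and $X_i=Y$ otherwise. This hierarchy satisfies (5.1). Each run of $Y$ costs more than $\eta^{-\gamma/\alpha}$, so the budget allows at most $m$ of them. By Theorem 4.2(b), for every $\tau\in(0,1)$ some pair forces expected error at least
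$$\tfrac12m^{-\tau}\min\{\eta,m^{-1/2}\}\gtrsim\varepsilon^{1+2\tau-\min\{\delta,\zeta/4\}}.$$
For $2\tau<\min\{\delta,\zeta/4\}$ and small $\varepsilon$, this exceeds $\varepsilon$, a contradiction. ∎
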